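# Dimension-Free Moment Bounds for Multiply Monotone Functions Under a Binomial Comparison Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We estimate the gap between the sharp upper and lower bounds on $E[f(\xi_1,\dots,\xi_s)]$ when $\xi_j\in\{0,\dots,n_j\}$ and the moments of total order at most $m$ are known. The function $f$ has values in $[0,1]$, is nonincreasing, and its differences alternate in sign up to total order $m$. Under a comparison condition with mixed binomial distributions, we construct bounding polynomials whose accuracy is independent of $s$ and of the $n_j$. For every mixing distribution, the resulting rate is optimal in the worst case up to constants in the exponent. The gap is $O(m^{-2}+n^{-1})$ for uniform marginals on $\{0,\dots,n\}$ with arbitrary dependence, and $O(e^{-cm})$ for the moments of independent events. With no condition on the distribution it is $O(e^{-cm^2/(N+m)})$, where $N=\sum n_j$. The constants are absolute but large.

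**Key words:** discrete moment problem, higher order convexity, approximate inclusion-exclusion, Choquet capacity, limited independence.

## 1 Introduction

Two moment bounds can replace the computation of an expectation only if they are close. Prékopa (1993) noted that they often are, and derived multivariate bounds for functions whose divided differences of a given total order have constant sign. Mádi-Nagy and Prékopa (2004) and Mádi-Nagy (2009) found many more dual feasible bases. These results do not say how many moments guarantee a prescribed accuracy. There are about $s^m/m!$ moments of total order $m$ in $s$ variables, so the essential question is whether $m$ must grow with $s$.

For the probability of a union of $N$ events the answer is known. The worst-case gap has exponent of order $m^2/N$, by Linial and Nisan (1990), Kahn, Linial and Samorodnitsky (1996) and Buhrman et al. (1999). Sherstov (2009) and de Wolf (2008) treat other symmetric events. If the moments are those of independent events, the gap is $e^{-cm}$ for every $N$, by Even et al. (1998). The estimates for unions pass, by averaging, to functions whose differences of *all* orders alternate in sign. We know of no earlier dimension-free estimate when, as in the discrete moment problem, only finitely many orders are controlled.

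Let $Z=\prod_{j=1}^s\{0,\dots,n_j\}$ and $|\alpha|=\alpha_1+\dots+\alpha_s$. The data are the cross binomial moments
$$S_\alpha=E\Big[\prod_j\binom{\xi_j}{\alpha_j}\Big],\qquad |\alpha|\le m,$$
of a random vector $\xi$ in $Z$. They are equivalent to the power moments of the same orders. The bounding problems are
$$\min(\max)\ \sum_{z\in Z}f(z)\pi_z\quad\text{subject to}\quad\sum_{z\in Z}\pi_z\prod_j\binom{z_j}{\alpha_j}=S_\alpha\ \ (|\alpha|\le m),\quad \pi\ge0. \tag{1.1}$$
We call the difference $V_{\max}-V_{\min}$ of their optimum values the *gap*.

Put $D_jf(z)=f(z)-f(z+e_j)$ and $D^\alpha=\prod_jD_j^{\alpha_j}$. We say that $f$ is *$m$-monotone* if
$$D^\alpha f\ge0\quad\text{wherever it is defined, for } 0\le|\alpha|\le m. \tag{1.2}$$
For example, $(1-\sum a_jz_j)_+^m$ is $m$-monotone if all $a_j\ge0$. These are discrete multivariate versions of the multiply monotone functions of Williamson (1956). When all $n_j=1$, they correspond to the capacities of order $m$ of Choquet (1954).

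Our hypotheses involve a vector $p\in[0,1]^s$ and a random variable $\theta\in[0,1]$. Given $\theta$, let $\zeta_1,\dots,\zeta_s$ be independent with $\zeta_j\sim\mathrm{Bin}(n_j,\theta p_j)$. The hypotheses are
$$S_\alpha\le\prod_j\binom{n_j}{\alpha_j}p_j^{\alpha_j},\qquad|\alpha|\le m, \tag{1.3}$$
$$E[g(\xi)]\le E[g(\zeta)]\qquad\text{for every 2-monotone } g. \tag{1.4}$$
Condition (1.3) is automatic if all $p_j=1$. Condition (1.4) is needed for only one feasible distribution, and it is weaker than stochastic domination of $\zeta$ by $\xi$. Both hold trivially with $p_j=1$, $\theta=0$. The estimate becomes useful when $\theta$ is rarely small.

The main result, Theorem 4.1, states that if $f$ is $m$-monotone, $f(0)\le1$, and (1.3), (1.4) hold, then for every integer $K\ge1$
$$V_{\max}-V_{\min}\le E\left[\Big(\frac{10^9}{1+m^2\theta/K^2}\Big)^K\right]. \tag{1.5}$$
Section 5 gives the following estimates for such $f$, with absolute constants.

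| Information on one feasible distribution | Gap |
|---|---|
| Uniform marginals on $\{0,\dots,n\}$, any dependence | $O(m^{-2}+n^{-1})$ |
| $\xi_j\ge\delta n_j$ for all $j$, any dependence | $O(e^{-cm\sqrt\delta})$ |
| $n_j=1$ and $\delta p_j\le P(\xi_j=1\mid\text{the others})\le p_j$ | $O(e^{-cm\sqrt\delta})$ |
| Counts of independent events | $O(e^{-cm})$ |
| None, with $N=\sum n_j$ | $O(e^{-cm^2/(N+m)})$ |

Section 6 shows that (1.5) gives the right exponent, up to constants, for every distribution of $\theta$. It also shows that extra moments cannot replace missing orders of monotonicity.

A sign condition at order $m+1$ alone, as in Prékopa (1993), is covered after a change of normalization (Theorem 5.6). Supports that are not equidistant are covered only for smooth $f$ (Theorem 5.2). The constants have not been optimized, and the theorems should be read as rates.

The proof represents $f(z)$ as the "probability" that a count vanishes, under a signed measure that is positive only on a certain cone. A gamma kernel is then used twice. It carries a Chebyshev inequality into the cone, and it splits $f$ into pieces on which the scale of the count is known.

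## 2 Differences and a Linear Functional

Let $\Omega$ be the disjoint union of sets $\Omega_j$ with $|\Omega_j|=n_j$. For $U\subset\Omega$ put $\nu(U)=(|U\cap\Omega_j|)_{j=1}^s$. We work with real functions of $y\in\{0,1\}^\Omega$ and write
$$y^\sigma=\prod_{v\in\sigma}y_v,\qquad \bar y^U=\prod_{v\in U}(1-y_v),\qquad X_U=\sum_{v\in U}y_v,\qquad L=\sum_jp_jX_{\Omega_j}.$$
The functions $\bar y^U$ form a basis. Hence $\Lambda(\bar y^U)=f(\nu(U))$ defines a linear functional, invariant under permutations within each $\Omega_j$. We have $\Lambda(1)=f(0)$ and, for disjoint $\sigma$ and $U$,
$$\Lambda(y^\sigma\bar y^U)=D^{\nu(\sigma)}f(\nu(U)). \tag{2.1}$$
If $\sigma$ and $U$ intersect, then $y^\sigma\bar y^U=0$.

Let $\mathcal C_k$ be the convex cone generated by the functions $y^\sigma\bar y^U$ with $|\sigma|\le k$ and $U$ arbitrary. It resembles the product cones of Sherali and Adams (1990), except that only the factors $y_v$ are counted. The cones are closed and increasing, and $\mathcal C_k\mathcal C_l\subset\mathcal C_{k+l}$. By (2.1), $f$ is $m$-monotone exactly when $\Lambda\ge0$ on $\mathcal C_m$.

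We write $\varphi\preceq_k\psi$ if $\psi-\varphi\in\mathcal C_k$, and call $k$ the order of the inequality. Such inequalities can be averaged. They can also be multiplied: if $0\preceq_k\varphi\preceq_k\psi$ and $0\preceq_l\varphi'\preceq_l\psi'$, then $\varphi\varphi'\preceq_{k+l}\psi\psi'$.

For integers $r\ge1$ and $x\ge0$ we use the kernel of the Post–Widder inversion formula,
$$\gamma_r(x,t)=\frac{x^rt^{r-1}e^{-tx}}{(r-1)!}\quad(0<t<\infty),\qquad\gamma_r(x,\infty)=\mathbf 1[x=0].$$
An integral in $t$ without limits is over $(0,\infty]$, with Lebesgue measure plus a unit mass at $\infty$. With $1/\infty=0$, and for $1\le i<r$,
$$\int\gamma_r\,dt=1,\qquad x\gamma_r=\frac rt\,\gamma_{r+1},\qquad\int t^{-i}\gamma_r\,dt=\frac{x^i}{(r-1)\cdots(r-i)}. \tag{2.2}$$

**Lemma 2.1** *Let $X=\sum c_vy_v$ with all $c_v\ge0$. Let $A>0$ and $\rho=A/(A+X)$.*

(a) *We have $X\in\mathcal C_1$ and $\gamma_r(X,t)\in\mathcal C_r$. The functions $e^{-tX}$ ($t\ge0$) and $\rho$ belong to $\mathcal C_0$.*

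(b) *We have $\rho\preceq_11$ and $0\preceq_1X\rho\preceq_1A$.*

(c) *If all $c_v\le1$, then $\prod_v(1-c_vy_v)\preceq_1e^{-X}$.*

**Proof.** For $0\le c\le1$ we have $1-cy_v\in\mathcal C_0$. Thus $e^{-tX}=\prod_v(1-(1-e^{-tc_v})y_v)$ is in $\mathcal C_0$. So are its limit $\mathbf 1[X=0]$ and the integral $\rho=A\int_0^\infty e^{-tA}e^{-tX}dt$. This gives (a).

Assertion (b) follows from $1-\rho=X\rho/A$ and $A-X\rho=A\rho$. For (c), replace the factors one at a time, using $e^{-cy_v}-(1-cy_v)=(e^{-c}-1+c)y_v\in\mathcal C_1$. □

Let $B_r(x)=\sum_{i=0}^r(-1)^i\binom xi$ and $B_{-1}=0$. The Bonferroni inequalities take the following form.

**Lemma 2.2** *For $r\ge-1$ we have $(-1)^r(B_r(X_U)-\bar y^U)\in\mathcal C_{r+1}$. For $r\ge0$ we have $0\preceq_r\binom{X_U}r\preceq_rX_U^r/r!$.*

**Proof.** The case $r=-1$ is clear. For $r\ge0$, the first function is $0$ if $X_U=0$, and $\binom{X_U-1}r$ otherwise. Order $U$. The function then counts the $(r+1)$-subsets of $\{v\in U:y_v=1\}$ that contain the first element of that set. So it equals $\sum_\sigma y^\sigma\bar y^{U_\sigma}$, where $\sigma$ runs over the $(r+1)$-subsets of $U$ and $U_\sigma=\{v\in U:v<\min\sigma\}$.

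For the second assertion, expand $X_U^r$. The terms with distinct indices sum to $r!\binom{X_U}r$, and every term is in $\mathcal C_r$. □

The *lift* of a random vector $\xi$ is a random set $U$ which, given $\xi$, is uniform among the sets with $\nu(U)=\xi$.

**Lemma 2.3** *Assume (1.3), and let $U$ be the lift of $\xi$. For $0\le d\le m$,*
$$E\binom{X_U}d\preceq_d\frac{L^d}{d!},\qquad E[X_U^d]\preceq_d\sum_{i=0}^d\binom di d^{\,d-i}L^i.$$

**Proof.** If $\nu(\sigma)=\alpha$ and $|\alpha|\le m$, then $P(\sigma\subset U)=S_\alpha/\prod_j\binom{n_j}{\alpha_j}\le\prod_jp_j^{\alpha_j}$. Comparison with the expansion of $L^d$ gives the first inequality.

For the second, expand $x^d$ in the polynomials $i!\binom xi$. The coefficients count the partitions of a $d$-set into $i$ blocks. They are at most $\binom did^{\,d-i}$, since we may choose the least elements of the blocks and then assign the other elements. □

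## 3 Inequalities Based on Chebyshev Polynomials

A pointwise inequality between polynomials in $X_U$ need not hold in a cone of low order. The next lemma modifies the Fejér kernel so that its decay does hold in such a cone.

Throughout this section $\ell\ge3$ is odd, $M>0$, $X=X_U$, and
$$A=M/\ell^2,\qquad\rho=A/(A+X),\qquad H=(8X/M)^\ell.$$

**Lemma 3.1** *There is a polynomial $F$ of degree $\ell-1$, with $F(0)=1$, such that for every $U$*
$$0\preceq_{2\ell+1}F(X)\preceq_{2\ell+1}2(1+H)\rho.$$
*As a polynomial in $x/M$, $F(x)$ has coefficients that depend only on $\ell$.*

**Proof.** With $T_\ell$ the Chebyshev polynomial, put
$$R(u)=\frac{1-T_\ell(1-2u)}{2\ell^2u}.$$
This polynomial has degree $\ell-1$, and $R(0)=1$. For $u=\sin^2\phi$ it equals $\sin^2\ell\phi/(\ell^2\sin^2\phi)$. For $u>1$ we have $0\le-T_\ell(1-2u)\le(4u)^\ell$. Therefore, for all $u\ge0$,
$$0\le R(u)\le1+(4u)^\ell,\qquad0\le\ell^2uR(u)\le1+(4u)^\ell. \tag{3.1}$$

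Substitute $u=2\ell/(Mt)$ and define
$$F(x)=\int R(u)\,\gamma_{2\ell}(x,t)\,dt.$$
By (2.2), $F$ is a polynomial of the required form, and
$$\frac{xF(x)}A=\int\ell^2uR(u)\,\gamma_{2\ell+1}(x,t)\,dt.$$
For $x=X$ both kernels lie in $\mathcal C_{2\ell+1}$, and their multipliers are real numbers. Thus $F(X)\in\mathcal C_{2\ell+1}$, and we may apply (3.1) under the integrals.

For $r=2\ell$ or $2\ell+1$,
$$\int(4u)^\ell\gamma_r(X,t)\,dt=\frac{\ell^\ell}{(r-1)\cdots(r-\ell)}\,H\preceq_\ell H.$$
Hence both $F(X)$ and $XF(X)/A$ are $\preceq_{2\ell+1}1+H$. Add these two inequalities and multiply by $\rho\in\mathcal C_0$. □

We now multiply by a polynomial that vanishes at small positive integers. Combining exact zeros with a Chebyshev factor is an idea of Kahn, Linial and Samorodnitsky (1996).

**Lemma 3.2** *Let $K\ge1$ be an integer, $J=3K\ell$ and $r\in\{0,2K\}$. The polynomials $Q^+=B_rF^{3K}$ and $Q^-=B_{r-1}F^{3K}$ have degree at most $J$, and*
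$$Q^-(X)\preceq_{3J}\bar y^U\preceq_{3J}Q^+(X), \tag{3.2}$$
$$Q^+(X)-Q^-(X)\preceq_{3J}16^K(A/K)^r(1+H)^{3K}\rho^K. \tag{3.3}$$

**Proof.** The degrees are at most $2K+3K(\ell-1)\le J$. Since $\bar y^UF(X)=\bar y^U$, multiplying the first assertion of Lemma 2.2 by $F(X)^{3K}$ gives (3.2). Its order is at most $2K+1+3K(2\ell+1)=2J+5K+1\le3J$.

Lemmas 2.2 and 3.1, followed by Lemma 2.1(b), give
$$Q^+(X)-Q^-(X)=\binom XrF(X)^{3K}\preceq_{3J}8^K(1+H)^{3K}\frac{X^r\rho^{3K}}{r!}\preceq_{3J}8^K(1+H)^{3K}\frac{A^r\rho^K}{r!}.$$
Finally, $A^r/r!\le2^K(A/K)^r$. For $r=2K$ this follows from $(2K)!\ge(2K/e)^{2K}$ and $e^2/4<2$. □

## 4 Bounds That Do Not Depend on the Dimension

**Theorem 4.1** *Let $f$ be $m$-monotone on $Z$ with $f(0)\le1$. Let $p\in[0,1]^s$, and let $K\ge1$ be an integer. There are polynomials $P^-$ and $P^+$ of total degree at most $m$, depending only on $f,m,p,K$, with the following properties.*

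(a) *$P^-\le f\le P^+$ on $Z$. Consequently $E[P^-(\xi)]\le V_{\min}\le V_{\max}\le E[P^+(\xi)]$.*

(b) *If (1.3) and (1.4) hold, then*
$$E[P^+(\xi)-P^-(\xi)]\le E\left[\Big(\frac{10^9}{1+m^2\theta/K^2}\Big)^K\right].$$

**Proof.** If $m<36K$, the right side in (b) exceeds 1, and we take $P^-=0$, $P^+=1$. Otherwise let $\ell\ge3$ be the largest odd integer with $12K\ell\le m$, and put $J=3K\ell$. Since $\ell+2\le5\ell/3$,
$$4J\le m,\qquad\ell\ge m/(20K). \tag{4.1}$$

For $0<t\le\infty$ choose
$$M=24J\max(1,1/t),\qquad A=M/\ell^2,\qquad a=\min(1,A/K).$$
Take $r=2K$ if $A\le K$, and $r=0$ otherwise. In both cases $(A/K)^r=a^{2K}$. Let $Q_t^\pm$ be the polynomials of Lemma 3.2 for these parameters, and define
$$P^\pm(\nu(U))=\int\Lambda\big(Q_t^\pm(X_U)\,\gamma_J(L,t)\big)\,dt. \tag{4.2}$$
The integral converges because the coefficients of $Q_t^\pm$ are bounded in $t$.

To see that (4.2) defines polynomials, expand $Q_t^\pm(X_U)$ in the functions $\binom{X_U}i=\sum_{\sigma\subset U,\,|\sigma|=i}y^\sigma$, $i\le J$. The number $\Lambda(y^\sigma\gamma_J(L,t))$ depends on $\sigma$ only through $\nu(\sigma)$. Thus $P^\pm(z)$ is a linear combination of the products $\prod_j\binom{z_j}{\alpha_j}$ with $|\alpha|\le J$.

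Multiplying an inequality of order at most $3J$ by $\gamma_J(L,t)$ gives one of order at most $m$, to which $\Lambda$ may be applied. We use this repeatedly.

**Proof of (a).** Multiply (3.2) by $\gamma_J(L,t)$, apply $\Lambda$ and integrate. The middle term becomes $\Lambda(\bar y^U)=f(\nu(U))$.

**Proof of (b).** Let $U$ be the lift of $\xi$, and write $X=X_U$ and $\gamma_k=\gamma_k(L,t)$. For $1\le k\le m$,
$$\Lambda(\gamma_k)\ge0,\qquad\int\Lambda(\gamma_k)\,dt=f(0)\le1. \tag{4.3}$$
Expand $(1+H)^{3K}$ in (3.3). The coefficients sum to $8^K$, so
$$E[P^+(\xi)-P^-(\xi)]\le128^K\max_{0\le d\le J}w_d,\qquad w_d=\int a^{2K}\Lambda\big(E[(8X/M)^d\rho^K]\,\gamma_J\big)\,dt. \tag{4.4}$$
We estimate the powers of $X$ and of $\rho$ separately, and then combine the estimates.

*Step 1. For $0\le d\le J$,*
$$\int\Lambda\big(E[(8X/M)^d]\,\gamma_J\big)\,dt\le1. \tag{4.5}$$

By (2.2), $L^i\gamma_J=J(J+1)\cdots(J+i-1)\,t^{-i}\gamma_{J+i}$. Lemma 2.3 therefore bounds the integrand by
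$$\sum_{i=0}^d\binom di\Big(\frac{8J}M\Big)^{d-i}\Big(\frac{16J}{Mt}\Big)^i\Lambda(\gamma_{J+i})\le\sum_{i=0}^d\binom di\Big(\frac13\Big)^{d-i}\Big(\frac23\Big)^i\Lambda(\gamma_{J+i}).$$
Now (4.3) gives (4.5).

*Step 2. Put $\kappa=\min(1,72^2/(\ell^2\theta))$, with $\kappa=1$ if $\theta=0$. For $1\le i\le K$,*
$$\int a^{2K}\Lambda\big(E[\rho^i]\,\gamma_J\big)\,dt\le2E[\kappa^i]. \tag{4.6}$$

Fix $t$. By symmetry, $g(\nu(U))=\Lambda(\rho^i\gamma_J)$ defines a function $g$ on $Z$. The function $\rho^i$ is a mixture of the functions $e^{-wX_U}$, $w>0$. Adding an element $v$ to $U$ multiplies $e^{-wX_U}$ by $1-(1-e^{-w})y_v$. Hence $g$, $D_jg$ and $D_jD_kg$ are values of $\Lambda$ on $\mathcal C_{J+2}$, and $g$ is 2-monotone.

By (1.4), we may therefore replace $U$ by the lift of $\zeta$. Condition on $\theta$. The elements of $\Omega$ now belong to $U$ independently, those of $\Omega_j$ with probability $\theta p_j$. In the rest of this step $E$ is this conditional expectation. It suffices to show that each of the ranges $t\ge1$ and $t<1$ contributes at most $\kappa^i$. Each contributes at most 1, by $\rho^i\preceq_i1$ and (4.3).

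For $t\ge1$ we have $a\le A/K=72/\ell$. Thus $a^{2K}\le a^{2i}\le\kappa^i$, which settles this range.

Let $t<1$ and $\theta>0$. For $1\le h\le K$ we have $ah\le A$, so
$$\frac A{X+h}-a\rho=\frac{A\,[(1-a)X+A-ah]}{(X+h)(A+X)}\in\mathcal C_1.$$
Multiplying these inequalities for $h=1,\dots,i$, and using $a^{2K}\le a^i$, we get
$$a^{2K}\rho^i\preceq_i\frac{A^i}{(X+1)\cdots(X+i)}=\frac{A^i}{(i-1)!}\int_0^1w^{i-1}(1-w)^X\,dw.$$
By independence and Lemma 2.1(c),
$$E[(1-w)^X]=\prod_j\prod_{v\in\Omega_j}(1-w\theta p_jy_v)\preceq_1e^{-w\theta L}.$$
We also have
$$\gamma_J=\frac{(tL)^i\,\gamma_{J-i}}{(J-1)\cdots(J-i)},\qquad\frac{L^i}{(i-1)!}\int_0^1w^{i-1}e^{-w\theta L}dw=\theta^{-i}\int_0^1\gamma_i(\theta L,w)\,dw\preceq_i\theta^{-i}.$$
Since $At=24J/\ell^2$ and $J-i\ge2J/3$, these relations yield
$$a^{2K}\Lambda\big(E[\rho^i]\gamma_J\big)\le\Big(\frac{36}{\ell^2\theta}\Big)^i\Lambda(\gamma_{J-i}).$$
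Integration, together with the bound 1, shows that this range contributes at most $\kappa^i$. This proves (4.6).

*Step 3.* Lemma 2.1(b) gives $0\preceq_1(8X/M)\rho\preceq_18/\ell^2$. Also $8/\ell^2\le\kappa$ for every value of $\theta$.

If $d\ge K$, use this inequality $K$ times and then (4.5), obtaining $w_d\le(8/\ell^2)^K$. If $d<K$, use it $d$ times and then (4.6), obtaining $w_d\le2(8/\ell^2)^dE[\kappa^{K-d}]$. In both cases $w_d\le2E[\kappa^K]$. So the bound in (4.4) is at most $E[(256\kappa)^K]$.

By (4.1),
$$\kappa\le\min\Big(1,\frac{1440^2}{m^2\theta/K^2}\Big)\le\frac{1440^2+1}{1+m^2\theta/K^2}.$$
Since $256(1440^2+1)<10^9$, the theorem follows. □

Let $\varepsilon_m(\theta)$ be the infimum of the number 1 and of the right sides of (1.5) for $K\ge1$. Define
$$I_m(\theta)=\inf_{0<\delta\le1}\Big\{m\sqrt\delta+\log\frac1{P(\theta\le\delta)}\Big\}.$$
We have $0\le I_m(\theta)\le m$. If $\theta$ is a constant $\delta>0$, then $I_m(\theta)=m\sqrt\delta$. From now on $c=1/(2\cdot10^5)$.

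**Corollary 4.2** *Under the assumptions of Theorem 4.1(b), the gap is at most $\varepsilon_m(\theta)$, and $\varepsilon_m(\theta)\le6e^{-cI_m(\theta)}$.*

**Proof.** The first assertion follows from Theorem 4.1 and $0\le f\le1$. Write $I=I_m(\theta)$ and take $K=\lfloor cI\rfloor$. The case $K=0$ is trivial.

Otherwise put $\delta=(I/2m)^2$. The definition of $I$ gives $P(\theta\le\delta)\le e^{-I/2}$. Hence
$$\varepsilon_m(\theta)\le10^{9K}e^{-I/2}+(4\cdot10^9K^2/I^2)^K\le2e^{-K}\le6e^{-cI}.\qquad□$$

## 5 Bounds for Special Classes of Distributions and Functions

### 5.1 Information on the Marginals Only

We use the inequality of Lorentz (1953); see also Tchen (1980). It states that, for given marginals, the expectation of a bounded continuous supermodular function is largest when all components are nondecreasing functions of one uniform random variable. It applies in particular on finite grids.

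**Theorem 5.1** *Let $f$ be $m$-monotone with $f(0)\le1$. If $P(\xi_j\le xn_j)\le P(\theta\le x)$ for all $j$ and $x$, then the gap is at most $\varepsilon_m(\theta)$. In particular:*

(a) *if $\xi_j\ge\delta n_j$ for all $j$, the gap is at most $6e^{-cm\sqrt\delta}$;*

(b) *if every $\xi_j$ is uniform on $\{0,\dots,n\}$, the gap is at most $10^{18}\big(\frac4{m^2}+\frac1{n+1}\big)$.*

**Proof.** Take all $p_j=1$. Only (1.4) needs verification. Realize $\theta$ and copies $\xi_j^*$ of the $\xi_j$ as quantile functions of one uniform variable. Then $\xi_j^*\ge\theta n_j$.

A 2-monotone $g$ is supermodular, so $E[g(\xi)]\le E[g(\xi^*)]$. It is convex in each variable, so replacing the $\xi_j^*$ by conditionally independent $\mathrm{Bin}(n_j,\xi_j^*/n_j)$ variables does not decrease the expectation. It is nonincreasing, so lowering the success probabilities to $\theta$ does not decrease it either. This proves (1.4).

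For (a) take $\theta=\delta$. For (b) take $\theta$ uniform on $\{0,1/n,\dots,1\}$ and $K=2$, and use $\int_0^\infty(1+m^2x/4)^{-2}dx=4/m^2$. □

**Theorem 5.2** *Let $f\in C^m([0,1]^s)$ satisfy $f(0)\le1$ and $(-1)^{|\alpha|}\partial^\alpha f\ge0$ for $0\le|\alpha|\le m$. Let $\xi$ and $\eta$ be random vectors in $[0,1]^s$ with equal moments of total order at most $m$. If $P(\xi_j\le x)\le P(\theta\le x)$ for all $j$ and $x$, then*
$$|E[f(\xi)]-E[f(\eta)]|\le\varepsilon_m(\theta).$$
*In particular, if the marginals of $\xi$ have densities bounded by $b$, the difference is at most $4\cdot10^{18}\,b/m^2$.*

**Proof.** Given $\xi$, let $\xi^{(n)}$ have independent $\mathrm{Bin}(n,\xi_j)$ components. Define $\eta^{(n)}$ in the same way. For $|\alpha|\le m$ both have the binomial moments $\prod_j\binom n{\alpha_j}E[\prod_j\xi_j^{\alpha_j}]$. The function $f(z/n)$ is $m$-monotone on $\{0,\dots,n\}^s$.

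If $g$ is 2-monotone, differentiation shows that its Bernstein polynomial $\hat g$ is nonincreasing and supermodular. With $p_j=1$, the Lorentz inequality gives
$$E[g(\xi^{(n)})]=E[\hat g(\xi)]\le E[\hat g(\theta,\dots,\theta)]=E[g(\zeta)].$$
Apply Corollary 4.2 and let $n\to\infty$. For the last assertion take $\theta$ uniform on $[0,1/b]$ and $K=2$. □

### 5.2 Independent and Dependent Events

**Theorem 5.3** *Let $f$ be $m$-monotone with $f(0)\le1$.*

(a) *Suppose that $\xi_j$ counts the occurrences in the $j$th of $s$ disjoint groups of events, of size $n_j$, and that all the events are independent. Then the gap is at most $6e^{-cm}$, whatever their probabilities.*

(b) *Suppose that all $n_j=1$ and that $\delta p_j\le P(\xi_j=1\mid\xi_k,\ k\ne j)\le p_j$ almost surely, with $p\in[0,1]^s$ and $0<\delta\le1$. Then the gap is at most $6e^{-cm\sqrt\delta}$.*

**Proof.** For (a), let $p_j$ be the mean probability in the $j$th group. Then (1.3) is Maclaurin's inequality. Hoeffding (1956) proved that, for a given mean, a convex function of the number of successes in $n_j$ independent trials has its largest expectation when the probabilities are equal. Applying this to each variable gives (1.4) with $\theta=1$.

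For (b), the same bounds hold after conditioning on any subset of the other variables. The chain rule gives (1.3). Generating the variables in succession couples $\xi$ above independent Bernoulli variables with means $\delta p_j$. This gives (1.4) with $\theta=\delta$. □

For capacities the error can be made relative. Call $u$ on $\{0,1\}^s$ *$m$-alternating* if $u(0)=0$ and $D^\alpha u\le0$ for $1\le|\alpha|\le m$. For $m=2$ these are the normalized monotone submodular functions. The limits of bounded independence for submodular functions are discussed by Adamczyk, Ueltzen and Vondrák (2026).

**Theorem 5.4** *Let $m\ge2$ and let $u$ be $m$-alternating. Let $\eta$ have $m$-wise independent components in $\{0,1\}$, and let $\zeta$ have independent components with the same means $p_j$. Then*
$$|E[u(\eta)]-E[u(\zeta)]|\le14e^{-c(m-1)}E[u(\zeta)].$$

**Proof.** Form $\Lambda$ from the $m$-monotone function $f=u(1,\dots,1)-u$. Split it as $f=f_1+f_2$, where
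$$f_1(\nu(U))=\Lambda\big((1-e^{-2L})\bar y^U\big),\qquad f_2(\nu(U))=\Lambda\big(e^{-2L}\bar y^U\big).$$
Since $1-e^{-tL}=\int_0^tLe^{-wL}dw\in\mathcal C_1$, the function $f_1$ is $(m-1)$-monotone. By Theorem 5.3(a), its gap is at most $6e^{-c(m-1)}f_1(0)$.

By Lemma 2.2, $f_2$ lies between the polynomials $\Lambda(e^{-2L}B_r(X_U))$ for $r=m-2$ and $r=m-1$. By Lemma 2.3, their expectations differ by at most $\Lambda(e^{-2L}L^{m-1})/(m-1)!$. This is at most $2^{1-m}f_1(0)$, because all terms on the right of
$$1-e^{-2L}=\sum_{i=1}^{m-1}\frac{(2L)^ie^{-2L}}{i!}+\int_0^2\gamma_m(L,t)\,dt$$
lie in $\mathcal C_m$.

Finally, $(1-e^{-L})^2\in\mathcal C_2$ and Lemma 2.1(c) give
$$f_1(0)\le2\Lambda(1-e^{-L})\le2\Lambda\Big(1-\prod_j(1-p_jy_j)\Big)=2E[u(\zeta)].$$
Adding the two gaps completes the proof. □

### 5.3 Arbitrary Distributions

**Theorem 5.5** *Let $f$ be $m$-monotone with $f(0)\le1$. Assume only (1.3), and put $\lambda=\sum_jn_jp_j$. Then the gap is at most*
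$$3\exp\Big(-\frac{m^2}{64000(\lambda+m)}\Big).$$
*In particular, this holds for every distribution on $Z$ with $\lambda=\sum_jn_j$.*

**Proof.** Let $K=\lfloor m^2/(64000(\lambda+m))\rfloor$. We may assume $K\ge1$. Since $m\ge36K$, we can choose $\ell$ and $J$ as in (4.1). Use Lemma 3.2 with $M=8(\lambda+J)$ and $r=2K$. The polynomials $\Lambda(Q^\pm(X_U))$ enclose $f$.

Since $0\preceq_1L\preceq_1\lambda$, Lemma 2.3 gives $\Lambda(E[(8X_U/M)^d])\le1$ for $d\le J$. By (3.3) and $\rho\preceq_11$, the gap is at most $128^K(A/K)^{2K}$. Here $A/K\le3200K(\lambda+m)/m^2\le1/20$. So the gap is at most $(0.32)^K\le e^{-K}$, which implies the assertion. □

### 5.4 A Sign Condition at One Order

Suppose only that the divided differences of $f$ of total order $m+1$ are nonnegative. Let $\Pi$ be the Newton polynomial of total degree at most $m$ that interpolates $f$ on $\{z\in Z:\sum_j(n_j-z_j)\le m\}$. This is the bounding polynomial of Theorem 5.2 in Prékopa (1993).

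**Theorem 5.6** *For such $f$, the gap estimates of Corollary 4.2 and Theorems 5.1, 5.3 and 5.5 hold, under their assumptions on the distribution, after multiplication by $|f(0)-\Pi(0)|$.*

**Proof.** The function $g=(-1)^{m+1}(f-\Pi)$ has the same gap as $f$, and $D^\alpha g\ge0$ for $|\alpha|=m+1$. Write $\mathbf n=(n_1,\dots,n_s)$.

Let $\beta\le\mathbf n$ and $|\beta|\le m$. Interpolation gives $D^\beta g(\mathbf n-\beta)=0$. If the differences of order $|\beta|+1$ are nonnegative, then $D^\beta g$ is nonincreasing, and hence nonnegative. By downward induction, $g$ is $m$-monotone.

If $g(0)=0$, then $g=0$. Otherwise apply the estimates to $g/g(0)$. □

## 6 Optimality of the Rates

Let $G_m(\theta)$ be the supremum of the gap over all $s$, $n_j$ and $p$, all $\xi$ satisfying (1.3) and (1.4), and all $m$-monotone $f$ with $f(0)\le1$.

We need a theorem of Buhrman et al. (1999); see also de Wolf (2008, Theorem 1). There is $c_0>0$ such that, for $2^{-s}\le\varepsilon\le1/3$, every polynomial within $\varepsilon$ of $\mathbf 1[z=0]$ on $\{0,1\}^s$ has degree at least $c_0\sqrt{s\log(1/\varepsilon)}$.

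**Theorem 6.1** *There is an absolute constant $C$ such that, for every $m\ge1$ and every distribution of $\theta$ on $[0,1]$,*
$$e^{-C(1+I_m(\theta))}\le G_m(\theta)\le6e^{-cI_m(\theta)}.$$
*The lower bound already holds for $n_j=1$ and $f=\mathbf 1[z=0]$.*

**Proof.** The upper bound is Corollary 4.2. For the lower bound we show that, for every $\delta\in(0,1]$,
$$G_m(\theta)\ge P(\theta\le\delta)\,e^{-C(1+m\sqrt\delta)}. \tag{6.1}$$

If $\delta>1/2$, take $s=m+1$, $p_j=1/2$ and $\xi$ uniform. Conditions (1.3) and (1.4) hold. The uniform distributions on the two parity classes are feasible, so the gap is at least $2^{-m}\ge e^{-m\sqrt\delta}$.

If $\delta\le1/2$, put
$$\tau=\max(1,m\sqrt\delta),\quad C_0=\max(3,c_0^{-2}),\quad s=\lceil C_0m^2/\tau\rceil,\quad\varepsilon=e^{-2\tau},\quad p_j=1.$$
Since $\tau\le m$, we have $2^{-s}\le\varepsilon\le1/3$. Also $c_0\sqrt{2s\tau}>m$. By the quoted theorem and linear programming duality, two distributions on $\{0,1\}^s$ have equal moments up to order $m$, while their masses at $0$ differ by at least $\varepsilon$.

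Let $w=P(\zeta=0)$. Give each of these distributions weight $w$, and put the remaining mass at $(1,\dots,1)$. The new distributions still have equal moments. They satisfy (1.4), because for nonincreasing $g$ their expectations are at most $wg(0)+(1-w)g(1,\dots,1)\le E[g(\zeta)]$.

The gap is thus at least $w\varepsilon$. Finally, $w\ge P(\theta\le\delta)e^{-2\delta s}$ and $\delta s\le C_0\tau+1$. This proves (6.1). □

The next theorem shows that the order of monotonicity limits the accuracy, however many moments are known. Perturbing a function near a family of well separated sets is a familiar device for submodular functions; compare Balcan and Harvey (2018).

**Theorem 6.2** *Fix $k,m\ge1$. For all sufficiently large $s$ there is a $k$-monotone $f$ on $\{0,1\}^s$, with $f(0)\le1$, whose gap is at least $e^{-11k}/4$ when the moments up to order $m$ are those of the uniform distribution.*

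**Proof.** Choose a random binary matrix with $d=\lceil(m+1)\log_2s\rceil$ rows and $s$ columns. Some nonempty set of at most $m$ columns sums to zero modulo 2 with probability at most $1/s$. Some nontrivial combination of rows has weight below $0.4s$ with probability at most $2^de^{-s/50}$. So for large $s$ there is a linear code with $2^d$ words and minimum distance at least $0.4s$, whose uniform distribution has $m$-wise independent uniform components.

With Hamming distance, put
$$h(z)=\Big(1-\frac{10\operatorname{dist}(z,\text{code})}s\Big)_+^k,\qquad\varphi(z)=\Big(1-\frac{10k}s\Big)^{|z|}.$$
For $s>5k$, a subcube of dimension at most $k$ comes within distance $0.1s$ of at most one codeword. So for $i=|\alpha|\le k$, the value $D^\alpha h$ is, up to sign, an $i$th difference of $(1-10x/s)_+^k$ on $x\ge0$. Hence $|D^\alpha h|\le(10k/s)^i$.

For large $s$ we also have $D^\alpha\varphi=(10k/s)^i\varphi\ge(10k/s)^ie^{-11k}$. Therefore both functions $f_\pm=(\varphi\pm e^{-11k}h)/2$ are $k$-monotone and at most 1.

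The mean of $h$ on the code is 1. Its mean on the cube is at most $2^dP(\mathrm{Bin}(s,1/2)\le0.1s)$, which tends to 0. Since $f_+-f_-=e^{-11k}h$, one of $f_\pm$ has the required gap. □

**Remark.** The order $m^{-2}$ in Theorem 5.2 is optimal already for $s=1$ and uniform $\xi$. The Gauss–Radau rule on $[0,1]$ with $q=\lceil m/2\rceil+1$ nodes matches the moments up to order $m$ and has weight $1/q^2$ at $0$. Take $f(x)=e^{-tx}$ and let $t\to\infty$.

**Remark.** The factor in Theorem 5.6 cannot be replaced by $\max|f|$. On $\{0,1\}^{m+1}$, the indicator of the parity class of $(1,\dots,1)$ has a positive divided difference of order $m+1$. Its gap for the moments of the uniform distribution is 1.

**Remark.** Theorem 5.3(a) cannot be deduced from the known estimate for unions by uniform approximation. Let $f$ equal 1 at the origin, $1/m$ at the unit vectors, and 0 elsewhere on $\{0,1\}^s$. This function is $m$-monotone. Suppose that it is within $\varepsilon$ of a nonnegative combination of the functions $\prod_{j\in\sigma}(1-z_j)$. Averaging over the points of weights one and two, the Cauchy–Schwarz inequality gives $\varepsilon(1+\varepsilon)\ge(1/m-\varepsilon)_+^2-o(1)$ as $s\to\infty$. Hence $\varepsilon\ge1/(m^2+2m)-o(1)$, which is not exponentially small.

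## 7 A Numerical Example

The kernel of Section 2 also gives usable formulas at low orders. Let $f$ be 3-monotone, let $U$ be the lift of $\xi$, and put
$$b_i=\sum_{|\alpha|=i}D^\alpha f(0)\,S_\alpha,\qquad i=1,2.$$
On $(0,\infty)$, the measure $\Lambda(E[\gamma_3(X_U,t)])\,dt$ is nonnegative and has mass $f(0)-E[f(\xi)]$. By (2.2), the integrals of $t^{-1}$ and $t^{-2}$ against it are $b_1/2$ and $(b_1+2b_2)/2$. If $b_1>0$, the Cauchy–Schwarz inequality gives, in every dimension,
$$E[f(\xi)]\le f(0)-\frac{b_1^2}{2(b_1+2b_2)}. \tag{7.1}$$

Take the moments of the uniform distribution on $\{0,\dots,9\}^2$:
$$S_{10}=S_{01}=4.5,\qquad S_{20}=S_{02}=12,\qquad S_{11}=20.25.$$
Let $f$ equal $1,\ 1/2,\ 1/6$ when $z_1+z_2=0,1,2$, respectively, and 0 otherwise. This function is 3-monotone but not 4-monotone.

Here $b_1=4.5$ and $b_2=7.375$. Second order Newton interpolation at the origin gives the upper bound $1-b_1+b_2=3.875$, which is vacuous. From the same two numbers, (7.1) gives $E[f(\xi)]\le0.475$. The value under the uniform distribution is $0.025$, and we do not claim that (7.1) is sharp.

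## References

[1] Adamczyk, M., R. Ueltzen and J. Vondrák (2026). Optimal Universal Sets for Submodular Functions. arXiv:2611.23637.

[2] Balcan, M.-F. and N. J. A. Harvey (2018). Submodular Functions: Learnability, Structure, and Optimization. *SIAM J. Comput.* **47**, 703–754.

[3] Buhrman, H., R. Cleve, R. de Wolf and C. Zalka (1999). Bounds for Small-Error and Zero-Error Quantum Algorithms. *Proc. 40th IEEE FOCS*, 358–368.

[4] Choquet, G. (1954). Theory of Capacities. *Ann. Inst. Fourier* **5**, 131–295.

[5] Even, G., O. Goldreich, M. Luby, N. Nisan and B. Veličković (1998). Efficient Approximation of Product Distributions. *Random Structures and Algorithms* **13**, 1–16.

[6] Hoeffding, W. (1956). On the Distribution of the Number of Successes in Independent Trials. *Ann. Math. Statist.* **27**, 713–721.

[7] Kahn, J., N. Linial and A. Samorodnitsky (1996). Inclusion-Exclusion: Exact and Approximate. *Combinatorica* **16**, 465–477.

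[8] Linial, N. and N. Nisan (1990). Approximate Inclusion-Exclusion. *Combinatorica* **10**, 349–365.

[9] Lorentz, G. G. (1953). An Inequality for Rearrangements. *Amer. Math. Monthly* **60**, 176–179.

[10] Mádi-Nagy, G. (2009). On Multivariate Discrete Moment Problems: Generalization of the Bivariate Min Algorithm for Higher Dimensions. *SIAM J. Optim.* **19**, 1781–1806.

[11] Mádi-Nagy, G. and A. Prékopa (2004). On Multivariate Discrete Moment Problems and Their Applications to Bounding Expectations and Probabilities. *Math. Oper. Res.* **29**, 229–258.

[12] Prékopa, A. (1993). Bounds on Probabilities and Expectations Using Multivariate Moments of Discrete Distributions. *RUTCOR Research Report* 34-93.

[13] Sherali, H. D. and W. P. Adams (1990). A Hierarchy of Relaxations Between the Continuous and Convex Hull Representations for Zero-One Programming Problems. *SIAM J. Discrete Math.* **3**, 411–430.

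[14] Sherstov, A. A. (2009). Approximate Inclusion-Exclusion for Arbitrary Symmetric Functions. *Computational Complexity* **18**, 219–247.

[15] Tchen, A. H. (1980). Inequalities for Distributions with Given Marginals. *Ann. Probab.* **8**, 814–827.

[16] Williamson, R. E. (1956). Multiply Monotone Functions and Their Laplace Transforms. *Duke Math. J.* **23**, 189–207.

[17] de Wolf, R. (2008). A Note on Quantum Algorithms and the Minimal Degree of $\varepsilon$-Error Polynomials for Symmetric Functions. arXiv:0802.1816.
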